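# Reward Machines Are Universal for Finite-Dimensional Bellman Optimality Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming summarizes the future of each state by a few numbers. Reinforcement learning studies many objectives besides the expected return, including non-cumulative reward aggregations, risk measures, and constrained criteria. It has remained open which of them can be optimized in stochastic environments when the backup may be nonlinear and may carry auxiliary statistics. We settle this question for all objectives that are continuous in the trajectory probabilities, under a mild regularity condition on the backup. If any Bellman equation with $m$ real coordinates per state computes the optimal value, then so does ordinary value iteration with a reward machine of at most $m$ states. For discontinuous objectives, the same holds away from the discontinuities. We use this result to determine the exact number of coordinates needed by every expected reward aggregation and to classify the continuous risk measures that admit a finite optimality equation.

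## 1 Introduction

The *Bellman optimality equation* underlies most planning and value-based methods in *reinforcement learning* (RL) (Puterman, 1994). It replaces a search over policies by a local computation on one number per state. Its derivation uses the form of the objective, an expected discounted sum of rewards.

Many tasks call for other objectives. Examples include the best reward along a trajectory (Gottipati et al., 2020), the mean or Sharpe ratio of the rewards (Tang et al., 2025), risk measures of the return (Howard & Matheson, 1972; Bäuerle & Ott, 2011), and returns subject to constraints (Altman, 1999). One line of work *changes the backup*, through nonlinear updates (van Hasselt et al., 2019), other ways of combining rewards (Cui & Yu, 2023), or vectors of recursively updated statistics (Tang et al., 2025). Such recursions can be exact in deterministic environments, but they generally do not commute with expectation. A second line *enlarges the state*, with a finite automaton (Bacchus et al., 1996; Toro Icarte et al., 2022) or a running statistic (Veviurko et al., 2024; Pires et al., 2025). This restores exactness, at the price of one value per memory state.

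The known limits of the first approach concern particular kinds of backup. For policy evaluation, Rowland et al. (2019) and Cho et al. (2025) characterize the linear and the unbiasedly estimable statistics that admit a recursion. Auxiliary coordinates matter there: the variance has no recursion alone, but has one together with the mean (Sobel, 1982). For control, Marthe et al. (2023) ask which criteria admit an optimality equation. They show that, among continuous criteria of the undiscounted return, acting greedily on the criterion itself succeeds only for the mean and the entropic risks, up to monotone transformation. This leaves open what auxiliary coordinates can achieve in control, and whether a well-designed backup can be smaller than state augmentation.

We answer both questions by studying the algebra of the sets of trajectory laws that an agent can achieve. We make three contributions:

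- **Universality of reward machines.** For a continuous objective, every regular optimality equation with $m$ coordinates can be replaced by a reward machine with at most $m$ states. Continuous backups with too few coordinates have an error bounded away from zero.
- **An exact count for reward aggregations.** We give a formula for the number of coordinates needed by any expected aggregation. It is infinite for the mean, variance, Sharpe ratio, and log-sum-exp, even with binary rewards.
- **A classification of risk measures.** With discounting, only functions of the mean have a finite equation. Without discounting, the cash-additive solutions are exactly the finite maxima of shifted entropic risks.

Section 2 defines environments and objectives, Section 3 states the main theorems, and Section 4 applies them. The appendix contains complete proofs.

## 2 Decision Systems

We first describe environments and the trajectory laws they can generate (Section 2.1), and then objectives on those laws (Section 2.2).

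### 2.1 Environment

Fix a nonempty set $O$ of *observations*, such as rewards, reward vectors, or event labels. Let $\Omega=O^*$ be the set of finite words, with empty word $\varnothing$. We write $\mathbb PX$ for the finitely supported distributions on a set $X$.

**Definition 2.1 (Environment).** Let $FX$ be the set of finite nonempty lists of elements of $\mathbb P(\{\bot\}\cup(O\times X))$. An *environment* is a finite set $X$ with a map $p:X\to FX$ whose transition graph is acyclic.

The list $p(x)$ has one entry $p_a(\cdot\mid x)$ per action $a$. The outcome $\bot$ ends the episode, and the outcome $(o,y)$ emits $o$ and moves to $y$. Policies may randomize and may depend on the entire history of states, actions, and observations.

**Definition 2.2 (Achievable set).** The *achievable set* $C(x)\subseteq\mathbb P\Omega$ consists of the laws of the word emitted from $x$, over all policies.

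A *polytope* is the convex hull of a finite nonempty subset of $\mathbb P\Omega$. We identify a law with its singleton and use three operations on polytopes:

- the *mixture* $sC+(1-s)D=\{s\mu+(1-s)\nu:\mu\in C,\ \nu\in D\}$;
- the *join* $C\vee D=\operatorname{conv}(C\cup D)$;
- the *prefix* $wC$, which prepends the word $w$ to every trajectory.

Conditioning on the first action and its outcome shows that achievable sets are polytopes satisfying

$$
C(x)=\bigvee_a\Big(p_a(\bot\mid x)\,\delta_\varnothing+\sum_{o,y}p_a(o,y\mid x)\;oC(y)\Big).\tag{1}
$$

### 2.2 Objective

**Definition 2.3 (Objective).** An *objective* is a map $J:\mathbb P\Omega\to[-\infty,\infty]$. Its *optimal values* are $J^*(C)=\sup_{\mu\in C}J(\mu)$ and $J^*(x)=J^*(C(x))$. It is *continuous* if it is real-valued and continuous on $\mathbb PS$ for every finite $S\subset\Omega$.

**Example 2.4 (Continuous objectives).** The expected aggregation $\mathbb E_\mu G$ is continuous for every function $G:\Omega\to\mathbb R$. So are the conditional value at risk (CVaR), the entropic risk, and the mean–variance criterion of the return.

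Quantiles and hard constraints are not continuous. We cover them with a local notion.

**Definition 2.5 (Stability).** A set $\mathcal S$ of polytopes is a *continuity region* if, for every $C\in\mathcal S$ and every polytope $B$,

1. $sC+(1-s)B\in\mathcal S$ for all $s$ close enough to $1$, and
2. $J^*(sC+(1-s)B)\to J^*(C)$ as $s\to1$.

A polytope is *stable* if it belongs to a continuity region. A state $x$ is stable if $C(x)$ is.

If $J$ is continuous, then every polytope is stable, by uniform continuity on finite simplices.

## 3 Bellman Equations

We now define a general class of optimality equations (Section 3.1) and a small subclass of it (Section 3.2). Section 3.3 compares them.

### 3.1 Backup and readout

Given $v:X\to\mathbb R^m$, the *lookahead* $Fv(p(x))\in F\mathbb R^m$ is obtained from $p(x)$ by replacing each successor $y$ with $v(y)$.

**Definition 3.1 (Bellman equation).** A *Bellman equation of dimension $m$* consists of a *backup* $\Lambda:F\mathbb R^m\to\mathbb R^m$ and a *readout* $\rho:F\mathbb R^m\to[-\infty,\infty]$. Its value function in an environment is defined by backward induction from

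$$
v(x)=\Lambda\big(Fv(p(x))\big).
$$

It is *exact at $x$* if $\rho(Fv(p(x)))=J^*(x)$. It *solves $J$* if it is exact at every state of every environment.

This is the description of a value function as a fixed point of a lifting induced by an $F$-algebra (Zhang et al., 2026). The backup need not take expectations or select an action, and its coordinates need not be statistics of any policy. The readout may be a function of $v(x)$, or it may perform a further optimization at the initial state.

Some restriction is necessary. If $O\subseteq\mathbb R$, an injective backup stores the whole future in one real number and solves every objective. The following condition excludes such encodings.

**Definition 3.2 (Regularity).** An *affine family* is a map $\theta\mapsto\xi_\theta\in F\mathbb R^m$ on a nonempty open subset of some $\mathbb R^k$, with a fixed number of actions, a fixed finite set of possible outcomes, and probabilities affine in $\theta$. A Bellman equation is *regular* if, for every affine family, $\theta\mapsto\Lambda(\xi_\theta)$ is continuous on some nonempty open set.

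The condition allows comparisons, sorting, quantiles, and greedy selection with fixed tie-breaking. It places no restriction on the readout, or on how the backup depends on observations and successor values.

**Definition 3.3 (Bellman dimension).** The *Bellman dimension* $\dim J$ is the least dimension of a regular equation that solves $J$, or $\infty$ if there is none.

### 3.2 Reward machine

We use reward machines (Toro Icarte et al., 2022) with transition-dependent discounts, which may exceed one.

**Definition 3.4 (Reward machine).** A *reward machine* is a finite set $Q$ with maps $\tau:Q\times O\to Q$, $R:Q\times O\to\mathbb R$, and $\Gamma:Q\times O\to[0,\infty)$. Its *returns* are given by $G_q(\varnothing)=0$ and

$$
G_q(o\omega)=R(q,o)+\Gamma(q,o)\,G_{\tau(q,o)}(\omega).
$$

Its backup is value iteration on $X\times Q$:

$$
V_q(x)=\max_a\sum_{o,y}p_a(o,y\mid x)\Big(R(q,o)+\Gamma(q,o)\,V_{\tau(q,o)}(y)\Big).\tag{2}
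$$

This backup is regular and has dimension $|Q|$. By (1) and induction, $V_q(x)=\max_{\mu\in C(x)}\mathbb E_\mu G_q$.

### 3.3 Universality

**Theorem 3.5 (Universality).** *Suppose a regular Bellman equation of dimension $m$ solves an objective $J$. Then some reward machine with at most $m$ states, with a suitable readout, is exact at every stable state. In particular, if $J$ is continuous, then $\dim J$ is the least number of states of a reward machine that solves $J$.*

Thus, for continuous objectives, nonlinear backups and auxiliary statistics cannot save a single coordinate over state augmentation. Any nonlinearity beyond the maximum in (2) can be postponed to the readout.

The obstruction also applies to approximate equations.

**Theorem 3.6 (Error floor).** *Let $J$ be continuous with $\dim J>m$. There exist $\epsilon>0$ and $H<\infty$, depending only on $J$ and $m$, with the following property. Every equation of dimension $m$ whose backup is continuous on affine families has readout error at least $\epsilon$ in some environment of horizon at most $H$.*

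In particular, enlarging the network that implements a continuous backup cannot compensate for storing too few numbers per state.

## 4 Objectives in Reinforcement Learning

We apply the theory to reward aggregation, risk-sensitive control, discontinuous criteria, and the memory of optimal policies.

### 4.1 Non-cumulative reward aggregation

For $G:\Omega\to\mathbb R$ and a nonempty word $w$, define the *residual* $\partial_wG(\omega)=G(w\omega)-G(w)$.

**Proposition 4.1.** *The Bellman dimension of $\mu\mapsto\mathbb E_\mu G$ is the number of nonzero residuals of $G$, counted up to positive scaling.*

Table 1 evaluates this number for common aggregations. Each of them can be computed along a single trajectory from a few recursively updated statistics.

**Table 1.** Bellman dimension of expected aggregations.

| Aggregation | Rewards | Dimension |
|---|---|---|
| discounted sum | $\mathbb R$ | $1$ |
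| maximum | $K$ values | $K-1$ |
| range (maximum minus minimum) | $K$ values | $K(K+1)/2-1$ |
| mean, variance, Sharpe ratio, log-sum-exp | $\{0,1\}$ | $\infty$ |

When rewards vary continuously, the machine can only keep time.

**Proposition 4.2.** *Let $O$ be an interval. Suppose that $G(\varnothing)=0$, that $G$ is continuous on each $O^k$, and that no residual is identically zero. Then $\mathbb E_\mu G$ has finite Bellman dimension if and only if*

$$
G(r_1\cdots r_T)=\sum_{t=1}^T\Gamma_1(r_1)\cdots\Gamma_{t-1}(r_{t-1})\,R_t(r_t)
$$

*for an eventually periodic sequence of pairs of functions $(R_t,\Gamma_t)$ with $\Gamma_t>0$.*

### 4.2 Risk-sensitive control

Let $O=\mathbb R$ and $\gamma\in(0,1]$, and let $Z(r_1\cdots r_T)=\sum_t\gamma^{t-1}r_t$ be the return. A *criterion* is a map $\Phi:\mathbb P\mathbb R\to\mathbb R$ such that $\Phi(\sum_{i\le k}p_i\delta_{z_i})$ is jointly continuous in the weights and locations, for every $k$. It defines an objective through the law of $Z$.

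A criterion is *cash-additive* if shifting a law by $c$ adds $c$ to its value. The entropic risk is $\operatorname{Ent}_\beta=\beta^{-1}\log\mathbb Ee^{\beta Z}$, with $\operatorname{Ent}_0=\mathbb EZ$.

**Proposition 4.3.** *Let $\Phi$ be a criterion.*

1. *If $\gamma<1$, then $\Phi$ has finite Bellman dimension if and only if it is a function of the mean.*
2. *If $\gamma=1$ and $\Phi$ is cash-additive, then its Bellman dimension is at most $m$ if and only if, for some $1\le n\le m$ and real numbers $\beta_i,c_i$,*
$$
\Phi=\max_{i\le n}\,(\operatorname{Ent}_{\beta_i}-c_i).
$$

For $m=1$, the second part gives the entropic family identified by Marthe et al. (2023). For larger $m$, it describes exactly what auxiliary coordinates add.

The only positively homogeneous criterion of this form is the mean, as one sees by scaling the return toward zero. Every criterion of this form also grows at most linearly under scaling. Hence CVaR, expectiles, and mean–variance have infinite dimension unless they reduce to the mean.

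### 4.3 Constraints and quantiles

Theorem 3.5 also rules out finite equations for two standard discontinuous objectives.

**Proposition 4.4.** *For every $\gamma\in(0,1]$, the following objectives have infinite Bellman dimension:*

1. *the expected discounted reward, set to $-\infty$ when the expected discounted cost is positive, with reward–cost pairs $O=\mathbb R^2$;*
2. *the lower $\alpha$-quantile of the return, for $\alpha\in(0,1)$ and $O=\mathbb R$.*

### 4.4 Memory and Markov reward

Definition 3.1 mentions only optimal values, but it also constrains optimal policies.

**Proposition 4.5.** *Let $J$ be continuous and solved by a reward machine with $Q\ne\emptyset$.*

1. *For every nonempty $w$, $J^*(wC)$ is a nondecreasing function of $(\max_{\mu\in C}\mathbb E_\mu G_q)_{q\in Q}$.*
2. *Every state has an optimal policy that randomizes its first action, draws a machine state after the first transition, and then acts deterministically as a function of the environment state and the machine state.*

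If $\dim J=1$, then after any nonempty history the objective is a nondecreasing function of the expectation of one Markov return with transition-dependent discounts. Bowling et al. (2023) obtain returns of this form from axioms on preferences, including independence. Here the form follows from continuity and the existence of a regular scalar recursion.

## 5 Conclusion

**Summary.** A continuous objective has a regular optimality equation with $m$ coordinates exactly when a reward machine with at most $m$ states solves it. This determines the size of exact dynamic programming for expected aggregations and cash-additive criteria.

**Evaluation and control.** Randomness gives the relevant information a linear structure, and choice adds a lattice structure. The second is what forces a finite machine. For example, $\mathbb EZ^2$ can be evaluated with two coordinates, but its residuals point in infinitely many directions, so no finite equation optimizes it.

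**Scope and limitations.** Our lower bounds use only finite acyclic environments, so they apply to equations intended for any larger class. The backup is the same at every step, which excludes the time-indexed recursion of Chung and Sobel (1987) for discounted entropic risk. Theorem 3.5 makes no claim at unstable states, where worst-case and lexicographic criteria have their own recursions. Theorem 3.6 gives no rate, and the best trade-off between dimension and error remains open.

## A Preliminaries

A *vector lattice* is a real vector space with an associative, commutative, idempotent operation $\vee$ such that

$$
(a\vee b)+c=(a+c)\vee(b+c),\qquad t(a\vee b)=ta\vee tb\quad(t\ge0).
$$

We write $a\le b$ if $a\vee b=b$, and $|a|=a\vee(-a)$. A *homomorphism* is a linear map preserving $\vee$. The lattice is *Archimedean* if $ka\le b$ for all integers $k\ge1$ implies $a\le0$.

We use three classical results.

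- **Yudin's theorem.** An Archimedean vector lattice of finite dimension $n$ is isomorphic to $\mathbb R^n$ with the coordinatewise maximum (Luxemburg & Zaanen, 1971, §26).
- **Invariance of domain.** If a nonempty open subset of $\mathbb R^k$ injects continuously into $\mathbb R^m$, then $k\le m$.
- **Borsuk–Ulam theorem.** A continuous map from the sphere $S^m$ to $\mathbb R^m$ agrees on some antipodal pair.

An element $a$ is *infinitesimal* if some $b$ satisfies $k|a|\le b$ for all $k\ge1$. Let $\bar E$ be the quotient of a vector lattice $E$ by its infinitesimals.

**Lemma A.1.** *$\bar E$ is a vector lattice, and every homomorphism $E\to E'$ induces a homomorphism $\bar E\to\bar E'$. If $E$ is finite-dimensional, then $\bar E\cong\mathbb R^n$ for some $n\le\dim E$.*

*Proof.* The standard inequalities $|a+a'|\le|a|+|a'|$ and $|a\vee c-a'\vee c|\le|a-a'|$ show that the infinitesimals form a subspace and that $\vee$ descends to the quotient. Homomorphisms preserve order and absolute values, so they preserve infinitesimals.

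In finite dimension, let $e$ be the sum of the absolute values of a basis. Every element is bounded by a multiple of $e$, so every infinitesimal is at most $e$. Suppose that $ka\le b$ holds in $\bar E$ for all $k$. Then each $(ka-b)\vee0$ is infinitesimal, so $ka\le b+e$ in $E$. Hence $k(a\vee0)\le(b+e)\vee0$ for all $k$, which gives $a\le0$ in $\bar E$. Thus $\bar E$ is Archimedean, and Yudin's theorem applies. ∎

## B Polytopes

This section embeds polytopes in a vector lattice and turns suitable equivalence relations into quotients of that lattice.

### B.1 Support function

Let $\mathcal U=\{G:\Omega\to\mathbb R\mid G(\varnothing)=0\}$. The *support function* of a polytope $C$ is $h_C(G)=\max_{\mu\in C}\mathbb E_\mu G$ for $G\in\mathcal U$. It determines $C$, by the separating hyperplane theorem. Moreover,

$$
h_{\delta_\varnothing}=0,\qquad h_{sC+(1-s)D}=sh_C+(1-s)h_D,\qquad h_{C\vee D}=\max(h_C,h_D).
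$$

Let $L$ be the linear span of the support functions.

**Lemma B.1.** *Any $f_1,\dots,f_k\in L$ can be written as $f_i=t(h_{C_i}-h_B)$ with a common $t>0$ and a common polytope $B$. Consequently, $L$ is a vector lattice under the pointwise maximum.*

*Proof.* Write $f_i=\sum_{j=1}^\ell a_{ij}h_{A_j}$. Choose $M>\max|a_{ij}|$ and $t=2M\ell$. Let $B$ be the mixture that gives each $A_j$ weight $M/t$, and let $C_i$ give it weight $(M+a_{ij})/t$. In each case, put the remaining weight on $\delta_\varnothing$. This gives the representation, and $\max(f_1,f_2)=t(h_{C_1\vee C_2}-h_B)\in L$. ∎

For $o\in O$, define $(T_of)(G)=f(\partial_oG)$. Since $T_oh_C=h_{oC}-h_{\delta_o}$, this is a homomorphism $L\to L$. Equation (1) becomes

$$
h_{C(x)}=\bigvee_a\sum_{o,y}p_a(o,y\mid x)\big(h_{\delta_o}+T_oh_{C(y)}\big).\tag{3}
$$

### B.2 Congruence

A *congruence* is an equivalence relation on polytopes that is preserved by mixtures and joins.

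**Lemma B.2.** *Let $\sim$ be a congruence, and put $N_\sim=\{t(h_C-h_D):t>0,\ C\sim D\}$.*

1. *$N_\sim$ is a linear subspace of $L$.*
2. *If $h_C-h_D\in N_\sim$, then some polytope $B$ satisfies $sC+(1-s)B\sim sD+(1-s)B$ for all $s\in(0,1)$.*
3. *The operation $\vee$ descends to $L/N_\sim$, which is therefore a vector lattice.*

*Proof.* (1) Reflexivity gives $0\in N_\sim$, and symmetry gives closure under negation. The sum of $t(h_C-h_D)$ and $t'(h_{C'}-h_{D'})$ is obtained by mixing the two pairs with weights proportional to $t$ and $t'$.

(2) Write $h_C-h_D=t(h_A-h_B)$ with $A\sim B$. Then

$$
\frac{C+tB}{1+t}=\frac{D+tA}{1+t}\sim\frac{D+tB}{1+t}.\tag{4}
$$

Fix $s\in(0,1)$ and an integer $k\ge1$ with $ts/k<1-s$. For $0\le i\le k$, put

$$
X_i=\frac{is}{k}D+\frac{(k-i)s}{k}C+(1-s)B.
$$

For $i<k$, the mixture $X_i$ contains the part $\frac skC+\frac{ts}kB$, and replacing this part by $\frac skD+\frac{ts}kB$ gives $X_{i+1}$. By (4), $X_i\sim X_{i+1}$. Hence $X_0\sim X_k$, as required.

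(3) Let $f-f'\in N_\sim$ and $g\in L$. By Lemma B.1, write

$$
f=t(h_C-h_{B_0}),\qquad f'=t(h_D-h_{B_0}),\qquad g=t(h_A-h_{B_0}).
$$

Part 2 gives $B$ with $\frac12C+\frac12B\sim\frac12D+\frac12B$. Joining both sides with $\frac12A+\frac12B$ yields

$$
\tfrac12(C\vee A)+\tfrac12B\sim\tfrac12(D\vee A)+\tfrac12B.
$$

Thus $f\vee g-f'\vee g=t(h_{C\vee A}-h_{D\vee A})\in N_\sim$. The defining identities of a vector lattice pass to the quotient. ∎

## C Contexts

This section identifies the information that every equation solving $J$ must retain.

### C.1 Interchangeable polytopes

Define two equivalence relations:

- $C\simeq D$ if $J^*(\lambda C+(1-\lambda)B)=J^*(\lambda D+(1-\lambda)B)$ for all $\lambda\in[0,1]$ and all polytopes $B$;
- $C\equiv D$ if $wC\simeq wD$ for all nonempty words $w$.

**Lemma C.1.** *Both relations are congruences. If $C\equiv D$, then $oC\equiv oD$ and $oC\simeq oD$ for every $o\in O$.*

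*Proof.* A mixture of mixtures is a mixture, so mixtures preserve $\simeq$. Joins preserve it because

$$
J^*\big(\lambda(C\vee A)+(1-\lambda)B\big)=\sup_{s\in[0,1]}J^*\big(\lambda sC+\lambda(1-s)A+(1-\lambda)B\big).
$$

Prefixing commutes with mixtures and joins, so $\equiv$ is also a congruence. The last claim follows from the definition. ∎

We write $E=L/N_\equiv$ and $E_0=L/N_\simeq$. These vector lattices depend only on $J$.

**Lemma C.2.** *If $C$ and $D$ are stable and $h_C-h_D$ is infinitesimal in $E_0$, then $J^*(C)=J^*(D)$.*

*Proof.* By Lemma B.1, there are $t>0$ and polytopes $A,B$ such that $k(h_C-h_D)\le t(h_A-h_B)$ in $E_0$ for all $k\ge1$. Put

$$
C_k=\frac{kC+tB}{k+t},\qquad D_k=\frac{kD+tA}{k+t}.
$$

Then $h_{C_k}\le h_{D_k}$ in $E_0$, which means $h_{C_k\vee D_k}-h_{D_k}\in N_\simeq$. Lemma B.2 gives a polytope $B_k$ such that, for all $s\in(0,1)$,

$$
J^*(sC_k+(1-s)B_k)\le J^*(s(C_k\vee D_k)+(1-s)B_k)=J^*(sD_k+(1-s)B_k).
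$$

For large $k$, both $C_k$ and $D_k$ are stable, so letting $s\to1$ gives $J^*(C_k)\le J^*(D_k)$. Letting $k\to\infty$ gives $J^*(C)\le J^*(D)$. The reverse inequality follows by symmetry. ∎

### C.2 Realization by environments

For each word $\omega$ that we need, introduce a chain of single-action states that emits $\omega$ and stops. An action *plays a law $\mu$* if it draws $\omega\sim\mu$, stops when $\omega=\varnothing$, and otherwise emits the first letter and enters the chain for the remaining word. A state whose actions play $\mu_1,\dots,\mu_k$ has achievable set $\operatorname{conv}\{\mu_1,\dots,\mu_k\}$. Thus every polytope is an achievable set.

A *context* is a triple $K=(w,\lambda,B)$ with $w$ a nonempty word, $\lambda\in[0,1]$, and $B$ a polytope. Given a state $x$, define a new state $K[x]$ with one action for each vertex $\nu$ of $B$. With probability $\lambda$, this action starts a deterministic chain that emits $w$ and arrives at $x$. Otherwise it plays $\nu$. By (1),

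$$
C(K[x])=\lambda\,wC(x)+(1-\lambda)B.
$$

**Lemma C.3.** *For any Bellman equation, if $v(x)=v(y)$, then $K[x]$ and $K[y]$ have the same lookahead for every context $K$. If the equation solves $J$, then also $C(x)\equiv C(y)$.*

*Proof.* Corresponding states on the two chains for $w$ have equal values, by backward induction. The remaining successors do not depend on $x$ or $y$. The lookaheads therefore agree, and applying the readout gives the second claim. ∎

### C.3 Dimension

**Lemma C.4.** *If $\dim E\ge k\ge1$, there are states $x_\theta$, indexed by a nonempty open set $\Theta\subset\mathbb R^k$, such that:*

1. *the polytopes $C(x_\theta)$ lie in one finite simplex, vary continuously with $\theta$, and are pairwise inequivalent under $\equiv$;*
2. *for every Bellman equation, the lookaheads of $x_\theta$ form an affine family.*

*Consequently, if a regular equation of dimension $m$ solves $J$, then $\dim E\le m$.*

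*Proof.* Support functions span $L$, so we can choose $C_1,\dots,C_k$ whose support functions are linearly independent in $E$. Let $\Theta=\{\theta:\theta_i>0,\ \sum_i\theta_i<1\}$. Give $x_\theta$ one action for each tuple of vertices $(\mu_1,\dots,\mu_k)$ of these polytopes, playing

$$
\sum_i\theta_i\mu_i+\Big(1-\sum_i\theta_i\Big)\delta_\varnothing.
$$

Then $C(x_\theta)=\sum_i\theta_iC_i+(1-\sum_i\theta_i)\delta_\varnothing$ has support function $\sum_i\theta_ih_{C_i}$, which proves the first claim. The successors are finitely many chain states whose values do not depend on $\theta$, which proves the second.

If the equation solves $J$, then $\theta\mapsto v(x_\theta)$ is injective by Lemma C.3. If it is also regular, this map is continuous on a nonempty open set. Invariance of domain gives $k\le m$. ∎

## D Proofs

### D.1 Universality

*Proof of Theorem 3.5.* Lemma C.4 gives $\dim E\le m$. By Lemma A.1, we can identify $\bar E$ with $\mathbb R^n$ for some $n\le\dim E$. Let $\pi:L\to\mathbb R^n$ and $\pi_0:L\to\bar E_0$ be the quotient homomorphisms.

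Lemma C.1 gives $T_oN_\equiv\subseteq N_\equiv\cap N_\simeq$. By Lemma A.1, there are therefore homomorphisms $M_o:\mathbb R^n\to\mathbb R^n$ and $M'_o:\mathbb R^n\to\bar E_0$ with

$$
\pi T_o=M_o\pi,\qquad\pi_0T_o=M'_o\pi.
$$

**The machine.** Let $e_1,\dots,e_n$ be the standard basis. Applying $M_o$ to $e_i\vee0=e_i$ shows that its entries are nonnegative. Applying it to $e_i\vee e_j=e_i+e_j$, for $i\ne j$, shows that each row has at most one nonzero entry. With $Q=\{1,\dots,n\}$, we can thus write

$$
(M_oz)_q=\Gamma(q,o)\,z_{\tau(q,o)},\qquad\Gamma(q,o)\ge0.
$$

Set $R(q,o)=\pi(h_{\delta_o})_q$. Applying $\pi$ to (3) shows that $V(x)=\pi(h_{C(x)})$ satisfies (2). Hence $V$ is the value function of this machine.

**The readout.** Applying $\pi_0$ to (3) gives

$$
\pi_0(h_{C(x)})=\bigvee_a\sum_{o,y}p_a(o,y\mid x)\big(\pi_0(h_{\delta_o})+M'_oV(y)\big).
$$

The right side depends only on the lookahead $FV(p(x))$. If two stable states $x,x'$, possibly in different environments, have the same lookahead, then $h_{C(x)}-h_{C(x')}$ is infinitesimal in $E_0$. Lemma C.2 gives $J^*(x)=J^*(x')$. Define $\rho$ to be this common value on lookaheads of stable states, and $0$ elsewhere.

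If $J$ is continuous, all states are stable, so the machine solves $J$. Since machine backups are regular, the claim about $\dim J$ follows. ∎

The construction used only that $E$ is finite-dimensional. Together with Lemma C.4, it shows that every continuous objective satisfies

$$
\dim J=\dim E,\tag{5}
$$

with both sides possibly infinite. When they are finite, $n=\dim J$, and the machine constructed above satisfies

$$
C\equiv D\iff h_C(G_q)=h_D(G_q)\ \text{ for all }q\in Q.\tag{6}
$$

The forward implication holds because $h_C(G_q)=\pi(h_C)_q$, and the converse is Lemma C.3. No $G_q$ is identically zero, since $\pi$ is onto.

### D.2 Error floor

*Proof of Theorem 3.6.* By (5), Lemma C.4 applies with $k=m+1$. Choose an $m$-dimensional sphere in $\Theta$, and write $\theta'$ for the antipode of $\theta$. For each $\theta$ on the sphere, some context $K$ makes

$$
\big|J^*(K[x_\theta])-J^*(K[x_{\theta'}])\big|
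$$

positive. This gap is continuous in $\theta$. By compactness, there are $\epsilon>0$ and finitely many contexts such that, for every $\theta$ on the sphere, one of them gives a gap of at least $2\epsilon$. The resulting environments have a common horizon bound $H$.

For an equation as in the theorem, $\theta\mapsto v(x_\theta)$ is continuous. Borsuk–Ulam gives $\theta$ with $v(x_\theta)=v(x_{\theta'})$. By Lemma C.3, the readouts at $K[x_\theta]$ and $K[x_{\theta'}]$ agree for every $K$. For a context with gap at least $2\epsilon$, one of the two errors is at least $\epsilon$. ∎

### D.3 Reward aggregation

*Proof of Proposition 4.1.* For $J(\mu)=\mathbb E_\mu G$,

$$
J^*(\lambda\,wC+(1-\lambda)B)=\lambda\big(G(w)+h_C(\partial_wG)\big)+(1-\lambda)J^*(B).
$$

By Lemma B.1, $N_\equiv$ therefore consists of the functions in $L$ that vanish at every residual. Functions in $L$ are positively homogeneous, so $\dim E$ is at most the stated count.

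Conversely, let $H_1,\dots,H_k$ be nonzero residuals, no two of which are positive multiples of each other. The space $L$ contains all finite linear combinations of the evaluations $H\mapsto H(\omega)$. For each $i$ and $j$, choose such a combination $\ell_{ij}$ with $\ell_{ij}(H_i)>0$, and with $\ell_{ij}(H_j)\le0$ if $j\ne i$. Then $f_i=\min_j\max(\ell_{ij},0)\in L$ is positive at $H_i$ and zero at every other $H_j$. Hence $\dim E\ge k$, and (5) completes the proof. ∎

**Entries of Table 1.** For the discounted sum, $\partial_wG=\gamma^{|w|}G$.

For the maximum, the residual depends only on $\max w$, and it vanishes on exactly those one-letter words that are at most $\max w$. This gives $K-1$ distinct nonzero directions. For the range, the same argument applies to the interval $[\min w,\max w]$, and only the full interval gives the zero residual.

For the remaining aggregations, the following ratios are invariant under scaling and take infinitely many values as $k$ varies. Words on which an aggregation is undefined are not used.

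| Aggregation | $w$ | $\omega,\ \omega'$ | $\partial_wG(\omega)/\partial_wG(\omega')$ |
|---|---|---|---|
| mean | $0^k$ | $10,\ 1$ | $(k+1)/(k+2)$ |
| variance | $0^k$ | $10,\ 1$ | $(k+1)^3/(k(k+2)^2)$ |
| Sharpe ratio | $0^k1$ | $0,\ 1$ | $(\sqrt{k/(k+1)}-1)/(\sqrt2-1)$ |
| log-sum-exp | $0^k$ | $00,\ 0$ | $\log(1+2/k)/\log(1+1/k)$ |

*Proof of Proposition 4.2.* If $G$ has the stated form, every residual is a positive multiple of one of finitely many tail sums, and Proposition 4.1 applies.

Conversely, suppose the residuals lie on finitely many rays. For each ray, the set of $w\in O^k$ whose residual lies on it is closed, since $G$ is continuous and no residual vanishes. These sets partition the connected space $O^k$. Hence all residuals after $k$ letters lie on one ray.

Fix a generator for each ray. Let $H_k$ be the generator after $k\ge1$ letters, and let $H_0=G$. Since $\partial_r\partial_wG=\partial_{wr}G$, there are positive functions $\Gamma_k$ with

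$$
H_{k-1}(r\omega)=H_{k-1}(r)+\Gamma_k(r)H_k(\omega).
$$

Unrolling gives the formula, with $R_k(r)=H_{k-1}(r)$. The function $H_{k-1}$ determines $H_k$, $R_k$, and $\Gamma_k$. As there are finitely many generators, the sequence is eventually periodic. ∎

### D.4 Risk-sensitive control

*Proof of Proposition 4.3.* Write $u_\beta(z)=(e^{\beta z}-1)/\beta$ and $u_0(z)=z$.

**Sufficiency.** A function of the mean is solved by the two-state machine with returns $Z$ and $-Z$, which determines the interval of achievable means. For $\gamma=1$, the identity $u_\beta(r+z)=u_\beta(r)+e^{\beta r}u_\beta(z)$ gives a one-state machine for $\operatorname{Ent}_\beta$. Maximization over policies commutes with a finite maximum, so $n$ terms require at most $n$ states.

For necessity, take the machine in (6). Words with equal returns are equivalent under $\equiv$, so $G_q=g_q\circ Z$ for functions $g_q$ that vanish at $0$ and are not identically zero. Write $g=(g_q)_{q\in Q}$. We identify each real number with its one-letter word.

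**The functions $g_q$ are continuous.** Choose $z_1,\dots,z_d$ such that the vectors $g(z_j)$ form a basis of the span of $g(\mathbb R)$. Write $g(z)=\sum_jc_j(z)g(z_j)$. Given $y_k\to y$, put $W_k=1+\|c(y_k)\|_1$ and define

$$
\mu_k=\frac{\delta_{y_k}+\sum_jc_j(y_k)^-\delta_{z_j}}{W_k}+a_k\delta_0,\qquad
\nu_k=\frac{\sum_jc_j(y_k)^+\delta_{z_j}}{W_k}+a'_k\delta_0,
$$

where $a_k,a'_k\ge0$ make the total masses one. These laws have the same expectation of $g$, so $\mu_k\equiv\nu_k$.

Every subsequence has a further subsequence along which $(1,c(y_k))/W_k$ converges to some $(b_0,b)\ne0$. For singletons, $\equiv$ can be tested with singleton $B$, so continuity of $\Phi$ shows that the limiting laws are equivalent. By (6), $b_0g(y)=\sum_jb_jg(z_j)$. Linear independence forces $b_0\ne0$ and $b/b_0=c(y)$. Hence $c(y_k)\to c(y)$.

**The functions $g_q$ are exponential or linear.** The machine recursion gives

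$$
g_q(r+\gamma z)=R(q,r)+\Gamma(q,r)\,g_{\tau(q,r)}(z).\tag{7}
$$

Here $\Gamma(q,r)>0$, because $g_q$ is not constant. Thus the translates of $g_q$ fall into finitely many classes modulo positive affine transformations of their values. The translations that preserve the class of $g_q$ form a subgroup of finite index in $\mathbb R$. Since $\mathbb R$ is divisible, this subgroup is all of $\mathbb R$. Therefore

$$
g_q(r+z)=g_q(r)+\chi(r)g_q(z)
$$

for a positive function $\chi$. Exchanging $r$ and $z$ shows that $\chi=1+\kappa g_q$ for a constant $\kappa$. If $\kappa=0$, then $g_q$ is additive. Otherwise $\chi(r+z)=\chi(r)\chi(z)$. By continuity, $g_q$ is a nonzero multiple of some $u_\beta$. Let $\mathcal B$ be the set of exponents that occur, so that $|\mathcal B|\le\dim J$.

**The case $\gamma<1$.** Setting $r=0$ in (7) gives $\gamma\mathcal B\subseteq\mathcal B$. As $\mathcal B$ is finite, $\mathcal B\subseteq\{0\}$. By (6), laws with equal means are equivalent. Prefixing the reward $0$ shows that their rescalings by $\gamma$ have the same value of $\Phi$. Rescaling is a bijection of $\mathbb P\mathbb R$, so $\Phi$ is a function of the mean.

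**The case $\gamma=1$.** Prefixing $0$ now leaves $J$ unchanged. Applying (6) to $C\vee\mu$ and $C$ gives

$$
\min_C\operatorname{Ent}_\beta\le\operatorname{Ent}_\beta(\mu)\le\max_C\operatorname{Ent}_\beta\ \text{ for all }\beta\in\mathcal B
\quad\Longrightarrow\quad\Phi(\mu)\le J^*(C).\tag{8}
$$

Take $\mu,\nu$ with $\operatorname{Ent}_\beta(\mu)\ne\operatorname{Ent}_\beta(\nu)$ for all $\beta\in\mathcal B$. Suppose $\Phi$ attains its maximum over the segment $\mu\vee\nu$ at an interior point. A small upward shift of that point satisfies the hypothesis of (8), yet has a larger value by cash-additivity. This is a contradiction, so the maximum is at an endpoint. Every pair is a limit of such pairs, obtained by shifting $\nu$. Hence $\Phi$ is quasiconvex under mixtures.

The set $\mathcal A=\{\Phi\le0\}$ is therefore convex, and it contains $\delta_{-M}$ for all large $M$. Put $c_\beta=\sup_{\mathcal A}\operatorname{Ent}_\beta$ and $\Psi=\max_{\beta\in\mathcal B}(\operatorname{Ent}_\beta-c_\beta)$. By definition, $\Phi(\mu)\le0$ implies $\Psi(\mu)\le0$.

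If $\Psi(\mu)<0$, choose for each $\beta$ a law $\nu_\beta\in\mathcal A$ with $\operatorname{Ent}_\beta(\nu_\beta)\ge\operatorname{Ent}_\beta(\mu)$. Applying (8) to the hull of these laws and $\delta_{-M}$, for large $M$, gives $\Phi(\mu)\le0$. Using both implications for all shifts of $\mu$ yields $\Phi=\Psi$. Terms with $c_\beta=\infty$ can be dropped. ∎

### D.5 Constraints and quantiles

*Proof of Proposition 4.4.* Suppose the dimension is $m<\infty$, and take the machine from Theorem 3.5. Let $k=m+2$ and $C=\operatorname{conv}\{\mu_1,\dots,\mu_k\}$, with laws chosen below. Each machine value is attained at some $\mu_j$. We can therefore remove some $\mu_i$ with $i\ge2$ without changing any machine value. Call the resulting polytope $D$.

By Lemma C.3, any context that makes both $C$ and $D$ stable must give them equal optimal values. We construct a context that does not.

(1) Polytopes containing a law of negative expected cost form a continuity region. Indeed, strict feasibility survives a small mixture. The optimal value is upper semicontinuous along the mixture by compactness. It is lower semicontinuous because an optimal law can be moved slightly toward a strictly feasible one.

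Let $\mu_j$ emit the single reward–cost pair $(j,j^2)$. Use $\lambda=1$ and the one-letter prefix $(0,-\gamma i^2)$. Both resulting polytopes are stable, since $\mu_1$ becomes strictly feasible. A mixture with weights $p_j$ is feasible when $\sum_jp_jj^2\le i^2$, and it earns $\gamma\sum_jp_jj$. By strict convexity of the square, the optimum $\gamma i$ is attained only at $\mu_i$. The optimum for $D$ is thus smaller.

(2) For a polytope $P$, let $S_P(z)=\max_{\mu\in P}\mu(Z\ge z)$. This function takes finitely many values, and

$$
J^*(P)=\max\{z:S_P(z)>1-\alpha\}.
$$

Mixing in another polytope with weight $1-s$ changes $S_P$ by at most $1-s$. Hence the polytopes for which $S_P$ never equals $1-\alpha$ form a continuity region.

Let $\mu_j=\frac1j\delta_j+(1-\frac1j)\delta_0$. Use the prefix $0$, a weight $0<\lambda<\min(\alpha,1-\alpha)$, and $B=b\delta_{k+1}+(1-b)\delta_0$, where $b\in[0,1]$ solves

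$$
\frac{\lambda}{i+1/2}+(1-\lambda)b=1-\alpha.
$$

For both resulting polytopes, the values of $S_P$ are among $0$, $1$, $(1-\lambda)b$, and $\lambda/j+(1-\lambda)b$ for $j\le k$. None equals $1-\alpha$, so both are stable. The optimal quantile is $\gamma i$ for $C$ and $\gamma(i-1)$ for $D$. ∎

### D.6 Memory

*Proof of Proposition 4.5.* (1) If $h_C(G_q)\le h_D(G_q)$ for all $q$, then $C\vee D$ and $D$ have the same machine values. Lemma C.3 gives $C\vee D\equiv D$, and so $J^*(wC)\le J^*(w(C\vee D))=J^*(wD)$.

(2) Fix a maximizing action in (2) for every pair $(y,q)$. Following these actions from $(y,q)$, and updating the machine state by $\tau$, achieves $V_q(y)$. Let $D(y)\subseteq C(y)$ be the hull of the $|Q|$ resulting laws. The two polytopes have the same machine values, so $D(y)\equiv C(y)$.

By Lemma C.1, replacing each $C(y)$ by $D(y)$ in (1) does not change the optimal value. This value is attained, by continuity, and every law in the new polytope is generated by a policy of the stated form. ∎

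## E Discussion

### E.1 Convex sets and vector lattices

The embedding of convex sets in a linear space is classical (Rådström, 1952). Polytopes of distributions with mixture and join form the convex semilattices used in the trace semantics of Bonchi et al. (2019). Sokolova and Woracek (2025) prove that cancellative convex semilattices embed in vector lattices. Lemma B.2 is a version of that construction for congruences that need not be cancellative.

Dekel et al. (2001) represent preferences over menus of lotteries through the maxima of a possibly infinite family of expected utilities. In their terms, Theorem 3.5 shows that a Bellman recursion makes this family finite, bounds its size by the number of coordinates, and equips it with deterministic transitions.

### E.2 Automata, utilities, and widths

Defining $\equiv$ by interchangeability in all contexts follows the Myhill–Nerode construction (Nerode, 1958). The returns of one-state machines have the form of the stationary cardinal utilities of Epstein (1983). The use of Borsuk–Ulam in Theorem 3.6 follows the standard lower-bound argument for nonlinear widths (DeVore et al., 1989).
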